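# SECOND ORDER OPTIMALITY CONDITIONS FOR SEMILINEAR HEAT EQUATIONS WITH A FIXED FINAL STATE: THE ROLE OF THE CONTROL REGION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for semilinear heat equations in dimension $N\le3$, with both end states prescribed and with unconstrained $L^2$ controls acting on a smooth subregion. Besides the usual growth conditions, we make one of two assumptions. The first is an explicit roundness condition on the uncontrolled region, which is automatic when $N=1$. The second is that $N=2$, the target is zero, and the nonlinearity is a power whose degree is large in terms of the geometry. We prove that the exact controls then form a $C^2$ submanifold of $L^2$, and that second order necessary and sufficient conditions hold on the same cone. If zero is an equilibrium, then for small initial states the null control nearest to a small reference control is unique. Some geometric hypothesis is needed. The complement of a closed ball satisfies the roundness condition. Yet for $N=2,3$, adding a tiny concentric ball to this control region destroys the manifold property, the sufficient condition and the uniqueness, for a suitable smooth nonlinearity $b(t,x)y^3$ with $b\ge0$.

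## 1. INTRODUCTION

**Notation:** Let $T>0$, and let $\Omega\subset\mathbb R^N$, $N\in\{1,2,3\}$, be a bounded smooth domain with outer normal $\nu$. The control region $\omega\subset\Omega$ is open. We suppose throughout that $\Gamma=\Omega\cap\partial\omega$ is a nonempty compact smooth hypersurface (a finite set if $N=1$), with $\omega$ on one side and $D=\Omega\setminus\bar\omega$ on the other. Put $\tau=T-t$, $Q=(0,T)\times\Omega$, $Q_\omega=(0,T)\times\omega$, $H=L^2(\Omega)$, $V=H^1_0(\Omega)$, and
$$Y=H^1(0,T;H)\cap L^2(0,T;H^2(\Omega)\cap V),\qquad U=L^2(Q_\omega).$$
Elements of $U$ are extended by zero to $Q$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ in space and time. Recall that $Y\hookrightarrow C([0,T];V)$. A *potential* is a function $a\in L^\infty(0,T;L^3(\Omega))$, and
$$P_a=\partial_t-\Delta+a,\qquad P_a^*=-\partial_t-\Delta+a .$$
We abbreviate $f(t,x,y(t,x))$ to $f(y)$.

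**Problem:** Given $y_0,y_1\in V$ and $u_d\in U$, consider
$$(P)\qquad \inf_{(y,u)\in Y\times U}J(y,u),\qquad J(y,u)=\int_Qg(y)\,dx\,dt+\frac12\|u-u_d\|^2,$$
subject to
$$y_t-\Delta y+f(y)=u\ \text{ in }Q,\qquad y(0)=y_0,\qquad y(T)=y_1. \tag{1.1}$$
We use the following terms.

($\mathbf a_1$) A solution $(y,u)\in Y\times U$ of (1.1) is an *admissible pair*. The set of admissible controls is $\mathcal U_{ad}$. The control determines the state (see Section 2).

($\mathbf a_2$) An admissible pair $(y^*,u^*)$ is a *local minimizer* if it minimizes $J$ among admissible pairs with $\|u-u^*\|$ small.

($\mathbf a_3$) For an admissible pair $(y^*,u^*)$ and $v\in U$, let $z_v\in Y$ solve $P_az_v=v$, $z_v(0)=0$, with $a=f_y(y^*)$. The *critical cone* is the closed subspace
$$\mathcal C=\{v\in U: z_v(T)=0\}.$$
The pair is an *extremal* if $J'(y^*,u^*)(z_v,v)=0$ for all $v\in\mathcal C$.

($\mathbf a_4$) A *costate* is a function $p$ such that $\theta p\in Y$ for every smooth $\theta(t)$ vanishing near $T$, and
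$$P_a^*p=-g_y(y^*)\ \text{ in }Q,\qquad p=u^*-u_d\ \text{ in }Q_\omega. \tag{1.2}$$
It may be unbounded as $t\to T$. The *second variation* is
$$\mathcal Q(v)=\int_Q\big[g_{yy}(y^*)+p\,f_{yy}(y^*)\big]z_v^2\,dx\,dt+\|v\|^2,\qquad v\in\mathcal C. \tag{1.3}$$
The convergence of this integral is part of what must be proved.

**Assumptions:** The following condition is always in force.

(H) The functions $f,g:Q\times\mathbb R\to\mathbb R$ are measurable in $(t,x)$ and $C^2$ in the last variable. For $F\in\{f,g\}$, the functions $F,F_y,F_{yy}$ are bounded on $Q\times\{0\}$, and
$$|F_{yy}(t,x,r)-F_{yy}(t,x,s)|\le C(1+|r|+|s|)^k|r-s| .$$
Here $k\ge0$ is arbitrary if $N\le2$. If $N=3$, then $k=0$ for $f$ and $k=1$ for $g$.

Call $\psi\in C^\infty(\bar\Omega)$ a *defining function* if $\psi>0$ on $\bar D\setminus\Gamma$, $\psi<0$ on $\bar\omega\setminus\Gamma$, $\nabla\psi\ne0$ on $\Gamma$, and $\partial_\nu\psi=0$ on $\partial\Omega\cap\bar D$. Such functions always exist. The positive results need one of the following two conditions.

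(G1) Some defining function satisfies $I<-\nabla^2\psi<2I$ on $\bar D$.

(G2) $N=2$, $y_1=0$, and $f=b(t,x)y^m$, where $b\in L^\infty(Q)$ and $m\ge m_0$ is an integer. The number $m_0=m_0(\Omega,\omega)\ge2$ is fixed in the Appendix.

Three comments explain their scope.

($\mathbf b_1$) Condition (H) contains the nonlinearities of Liu and Wang [11]. There is no sign condition, so the Cauchy problem may blow up.

($\mathbf b_2$) For $N=1$, (G1) always holds. On each component of $D$ take $\psi=\frac34(L^2-(x-c)^2)$, where $c$ is the midpoint, or the endpoint lying on $\partial\Omega$ if there is one.

($\mathbf b_3$) For $N=2,3$, (G1) holds if $\bar D$ is a finite disjoint union of closed ellipsoids in $\Omega$, each with axis ratio less than $\sqrt2$. Every $\Omega$ thus contains such control regions of arbitrarily small measure. Condition (G2) puts no further restriction on the shape of $\omega$.

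**Main results:** Under (G1) or (G2) we prove the following.

*Structure of the admissible set.* The set $\mathcal U_{ad}$ is a $C^2$ submanifold of $U$, and its tangent spaces are the critical cones (Theorem 2.1).

*Second order conditions.* A local minimizer is an extremal, has a unique costate, and satisfies $\mathcal Q\ge0$ on $\mathcal C$. An extremal is a local minimizer with quadratic growth if and only if $\mathcal Q>0$ on $\mathcal C\setminus\{0\}$ (Theorems 2.2 and 3.1).

*Uniqueness.* Let $f(t,x,0)=0$, $g=0$ and $y_1=0$. For small $(y_0,u_d)$, the problem has exactly one global minimizer, and it is a $C^1$ function of the data (Theorem 3.2). For $u_d=0$ this is the null control of minimal $L^2$ norm.

These results do not extend to all control regions.

*Counterexample.* Let $N=2,3$, and let $D$ be a spherical shell with a sufficiently small hole. For some $f=b(t,x)y^3$ with $b\ge0$ smooth, the manifold property, the sufficiency of $\mathcal Q>0$, and the uniqueness for small data all fail (Theorem 4.1).

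($\mathbf c_1$) If the hole is left uncontrolled, (G1) holds. So enlarging the control region can destroy the theory.

($\mathbf c_2$) We do not claim that (G1) is necessary. In the counterexample $b$ depends on $(t,x)$, and the nonuniqueness is produced by $u_d$. The case of $f=y^3$ with $\omega$ a small ball and $N\ge2$ is not decided here.

**Motivations:** Liu and Wang [11] obtained second order conditions under the constraint $y(0)=y(T)$, which consists of infinitely many scalar equalities. They use null controllability to repair a defect in the constraint, and the repair moves the initial state. This freedom disappears when the end states are prescribed, even for a cycle through a given state $y_0=y_1$. Fixed end states are the classical setting of second variation theory, and also the setting of exact controllability. The difficulty is that the linearized map $v\mapsto z_v(T)$ has dense, non-closed range. We ask whether null controllability still serves as a constraint qualification.

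**Strategy and novelty:** The inverse function argument of Fursikov and Imanuvilov [7] constructs exact controls in exponentially weighted spaces. An optimality theory must describe *all* exact controls that are close in $L^2$. We do this by matching two estimates whose weights vanish on $\Gamma$.

- Every linear trajectory that ends at zero decays in $D$ like $e^{-\sigma/\tau}$, provided $-\nabla^2\sigma<\frac12I$.
- Every source of size $e^{-\sigma_1/\tau}$ can be cancelled by an $L^2$ control, provided $-\nabla^2\sigma_1>\frac12I$.

The two requirements are incompatible for $\sigma_1=\sigma$. But the Taylor remainder of $f$ is quadratic, so $\sigma_1=2\sigma$ suffices, and this is (G1). The counterexample uses explicit solutions for which the ratio of the two rates is large.

**Previous works:** Multiplier rules for endpoint constraints usually rest on finite codimensionality [10, 13], which fails for the heat equation with a point target [12]. Second order conditions are known for finitely many constraints [1] and for the periodic constraint [11]. Frankowska and Lü [6] derived necessary conditions for evolution equations with endpoint equality constraints from inverse mapping theorems. Constructive methods for semilinear null control, such as [9], work with weighted controls. We know of no earlier manifold theorem or no-gap theory for $(P)$.

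Several ingredients have earlier sources. The borderline weight $(L^2-x^2)/4\tau$ was used by Dardé and Ervedoza [3] for the linear equation on an interval. Decay of solutions that vanish at the final time is familiar from backward uniqueness [5]. Laurent and Léautaud [8] used modes of high angular momentum to show that small balls observe poorly. Nonuniqueness in tracking problems was proved in [2, 14], and the view through metric projections is that of [2].

**Plan of the work:** Section 2 treats the admissible set and the first order condition. Section 3 contains the second order conditions and the uniqueness theorem. Section 4 gives the counterexample. The weighted estimates are proved in the Appendix.

## 2. THE ADMISSIBLE SET AND THE FIRST ORDER OPTIMALITY CONDITION

In Sections 2 and 3 we assume (G1) or (G2).

**Theorem 2.1.** *The set $\mathcal U_{ad}$, if nonempty, is an embedded $C^2$ submanifold of $U$. Its tangent space at $u^*$ is the critical cone of $(y^*,u^*)$.*

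**Theorem 2.2.** *Every local minimizer is an extremal. Every extremal has a unique costate $p$, and $p/\rho\in L^2(Q)$, with $\rho$ given by (2.1).*

We first introduce the weights. Under (G1), put $\sigma=\psi/4$ and $m=2$. Under (G2), let $m$ be the degree of $f$, and let $\sigma$ be a fixed small multiple of a defining function. In both cases $-\nabla^2\sigma<\frac12I$ on $\bar D$. Set
$$E=e^{\sigma/\tau},\qquad \rho=\tau^{-1}E^m\ \text{ for }x\in D,\qquad \rho=1\ \text{ for }x\in\omega. \tag{2.1}$$
Let $G$ be the Hilbert space with norm $\|h\|_G=\|\rho h\|$. Thus $U\subset G\subset L^2(Q)$. Let $Z$ be the Banach space of those $z\in Y$ with $z(T)=0$ for which
$$\|z\|_Z=\|z\|_Y+\|Ez\|_{L^\infty(0,T;H^1(D))}+\|\tau^{-1}Ez\|_{L^2(0,T;H^1(D))}<\infty .$$
The next proposition is proved in the Appendix.

**Proposition 2.3.** *Let $a$ be a potential.*

(i) *If $z\in Y$, $z(T)=0$ and $P_az\in G$, then $z\in Z$ and*
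$$\|z\|_Z\le C(\|z\|_Y+\|P_az\|_G).$$
*The constant is uniform on bounded sets of potentials.*

(ii) *For every $(h,\xi)\in G\times V$ there is $(z,v)\in Y\times U$ with $P_az=v+h$, $z(0)=\xi$ and $z(T)=0$.*

We also need an observation that uses only (H). The map
$$y\mapsto(y_t-\Delta y+f(y),\,y(0))$$
is $C^2$ from $Y$ to $L^2(Q)\times V$, and its derivative is invertible by Theorem A.1(i). It is injective, since the difference of two states solves a linear equation with a potential. Hence, if $y,y^*\in Y$ are states with controls $u,u^*$, then
$$\|y-y^*\|_Y\le C\big(\|u-u^*\|+\|y(0)-y^*(0)\|_V\big) \tag{2.2}$$
whenever the right side is small, with constants depending on $y^*$.

Now fix an admissible pair $(y^*,u^*)$. Put
$$a=f_y(y^*),\qquad R(z)=f(y^*+z)-f(y^*)-az,$$
$$X=\{(z,v)\in Y\times U: z(T)=0,\ P_az\in G\}.$$
With its graph norm, $X$ is a Hilbert space. By Proposition 2.3(i), $X\hookrightarrow Z\times U$.

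**Lemma 2.4.** *The map $R:Z\to G$ is $C^2$, with $R(0)=0$, $R'(0)=0$ and $R''(0)(z,z)=f_{yy}(y^*)z^2$. Moreover, there is a $C^2$ map $\Theta$ from a neighborhood of $0$ in $\mathcal C\times V$ into $X$ with the following properties.*

(i) *$\Theta(0,0)=0$ and $\partial_c\Theta(0,0)c=(z_c,c)$.*

(ii) *The pair $(y^*,u^*)+\Theta(c,\xi)$ is admissible for the initial state $y_0+\xi$.*

(iii) *If $(y,u)$ is admissible for the initial state $y_0+\xi$ and $\|u-u^*\|+\|\xi\|_V$ is small, then $(y,u)=(y^*,u^*)+\Theta(c,\xi)$ for some $c$ with $\|c\|\le C(\|u-u^*\|+\|\xi\|_V)$.*

*Proof.* **Step 1.** *Regularity of $R$.* Assume (G1). On $D$ we have $\rho z_1z_2=(\tau^{-1}Ez_1)(Ez_2)$. Hölder's inequality and the embedding $H^1\hookrightarrow L^6$ give
$$\|\beta z_1z_2\|_G\le C\|\beta\|_{L^\infty(0,T;L^6(\Omega))}\|z_1\|_Z\|z_2\|_Z .$$
By (H), the map $z\mapsto f_{yy}(y^*+z)$ is locally Lipschitz from $Y$ to $L^\infty(0,T;L^6(\Omega))$. Taylor's formula with integral remainder now gives the assertions on $R$.

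Assume (G2). The state $y^*$ vanishes at $T$ and solves a linear equation with potential $b(y^*)^{m-1}$ and source $u^*\in G$. So $y^*\in Z$ by Proposition 2.3(i). Since $H^1(D)\hookrightarrow L^{2m}(D)$ for $N=2$, the product $(z_1,\dots,z_m)\mapsto bz_1\cdots z_m$ is bounded from $Z^m$ to $G$. Thus $R$ is a continuous polynomial with the stated derivatives.

**Step 2.** *Construction of $\Theta$.* The operator $(z,v)\mapsto(P_az-v,z(0))$ maps $X$ onto $G\times V$ by Proposition 2.3(ii). Its kernel is $\{(z_c,c):c\in\mathcal C\}$. Let $\Lambda$ be a bounded right inverse. Then
$$(z,v)=(z_c,c)+\Lambda(h,\xi)$$
defines an isomorphism from $\mathcal C\times G\times V$ onto $X$. In these coordinates, $(y^*+z,u^*+v)$ is admissible for $y_0+\xi$ exactly when $h+R(z)=0$.

Since $R'(0)=0$, the implicit function theorem shows that the solutions near $0$ in $X$ are given by a $C^2$ function $h=h(c,\xi)$ with $h(0)=0$ and $h'(0)=0$. This defines $\Theta$ and proves (i) and (ii).

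**Step 3.** *No admissible pair is missed.* Let $(y,u)$ be as in (iii), and put $(z,v)=(y-y^*,u-u^*)$. Then $z(T)=0$ and
$$P_{\tilde a}z=v,\qquad \tilde a=\int_0^1f_y(y^*+sz)\,ds .$$
By (2.2), the potentials $\tilde a$ stay in a bounded set. Proposition 2.3(i) gives $\|z\|_Z\le C(\|v\|+\|\xi\|_V)$. By Step 1, $P_az=v-R(z)$ obeys the same bound in $G$. Hence $\|(z,v)\|_X\le C(\|v\|+\|\xi\|_V)$, and Step 2 applies. □

*Proof of Theorem 2.1.* The control component of $c\mapsto(y^*,u^*)+\Theta(c,0)$ is $C^2$, and its derivative at $0$ is the inclusion of $\mathcal C$ into $U$. It therefore embeds a small ball of $\mathcal C$ into $U$. By Lemma 2.4(ii) and (iii), the image is a neighborhood of $u^*$ in $\mathcal U_{ad}$. □

*Proof of Theorem 2.2.* At a local minimizer, differentiating $c\mapsto J((y^*,u^*)+\Theta(c,0))$ at $0$ shows that the pair is an extremal.

Now let $(y^*,u^*)$ be an extremal, and put $X_0=\{(z,v)\in X:z(0)=0\}$. The functional $J'(y^*,u^*)$ vanishes on the kernel of the surjection $(z,v)\mapsto P_az-v$ from $X_0$ to $G$. Hence there is $p$ with $p/\rho\in L^2(Q)$ such that
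$$J'(y^*,u^*)(z,v)+\int_Qp\,(P_az-v)=0\qquad\text{for all }(z,v)\in X_0. \tag{2.3}$$
Taking $z=0$ gives $p=u^*-u_d$ in $Q_\omega$.

Let $\theta(t)$ be smooth and vanish near $T$, and let $z\in Y$ satisfy $z(0)=0$. Testing (2.3) with $(\theta z,0)$ gives
$$\langle\theta p,P_az\rangle=-\langle\theta g_y(y^*)+\theta'p,\,z\rangle .$$
The solution $\tilde p\in Y$ of $P_a^*\tilde p=-\theta g_y(y^*)-\theta'p$, $\tilde p(T)=0$, satisfies the same identity. Since $P_az$ ranges over $L^2(Q)$, we get $\theta p=\tilde p$. So $p$ is a costate. The difference of two costates solves the homogeneous adjoint equation and vanishes on $Q_\omega$. It is zero by Theorem A.1(ii). □

## 3. SECOND ORDER OPTIMALITY CONDITIONS

**Theorem 3.1.** *Assume (G1) or (G2), and let $(y^*,u^*)$ be an extremal. Then the integral in (1.3) converges absolutely, and $\mathcal Q$ is a bounded quadratic form on $\mathcal C$. Moreover:*

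(i) *If $(y^*,u^*)$ is a local minimizer, then $\mathcal Q\ge0$ on $\mathcal C$.*

(ii) *One has $\mathcal Q>0$ on $\mathcal C\setminus\{0\}$ if and only if there are $\delta,\gamma>0$ such that*
$$J(y,u)\ge J(y^*,u^*)+\gamma\big(\|y-y^*\|_Y^2+\|u-u^*\|^2\big) \tag{3.1}$$
*for all admissible pairs with $\|u-u^*\|\le\delta$.*

*Proof.* **Step 1.** *The form $\mathcal Q$.* By Proposition 2.3(i) and Lemma 2.4, $\|f_{yy}(y^*)z_v^2\|_G\le C\|v\|^2$ for $v\in\mathcal C$. Therefore, for $0<s\le T$,
$$\int_{\{\tau<s\}}|p\,f_{yy}(y^*)|\,z_v^2\le C\|p/\rho\|_{L^2(\{\tau<s\})}\|v\|^2. \tag{3.2}$$
Since $g_{yy}(y^*)$ is a potential, this proves convergence and boundedness.

On $\{\tau>s\}$, the function $pf_{yy}(y^*)$ is bounded in time with values in $L^3(\Omega)$. Also, $Y$ embeds compactly in $L^2(0,T;V)$. Together with (3.2), these facts show that $\mathcal Q(v)-\|v\|^2$ is weakly sequentially continuous on $\mathcal C$.

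It follows that strict positivity implies coercivity. Indeed, if $\|v_n\|=1$, $\mathcal Q(v_n)\to0$ and $v_n\rightharpoonup v$, then $\mathcal Q(v)-\|v\|^2=-1$. So $v\ne0$ and $\mathcal Q(v)\le0$.

**Step 2.** *Expansion of the cost.* Let $(z,v)=\Theta(c,0)$. Then $P_az-v=-R(z)$, so (2.3) gives $J'(y^*,u^*)(z,v)=\int_QpR(z)$. Moreover, $(z,v)=(z_c,c)+O(\|c\|^2)$ in $X$. The map $R$ is $C^2$, and by (H) so is $J$. Hence
$$J\big((y^*,u^*)+\Theta(c,0)\big)-J(y^*,u^*)=\tfrac12\mathcal Q(c)+o(\|c\|^2). \tag{3.3}$$

**Step 3.** *Conclusion.* Along rays in $\mathcal C$, (3.3) proves (i), and it shows that (3.1) forces $\mathcal Q>0$. Conversely, let $\mathcal Q>0$. By Lemma 2.4(iii), every nearby admissible pair is of the form $(y^*,u^*)+\Theta(c,0)$ with $c$ small, and $\|\Theta(c,0)\|_X\le C\|c\|$. Coercivity and (3.3) give (3.1). □

**Theorem 3.2.** *Assume (G1) or (G2).*

(i) *Let $(y^*,u^*)$ be an extremal with $\mathcal Q>0$ on $\mathcal C\setminus\{0\}$. There is $\delta>0$ such that, for all data close to $(y_0,u_d)$ in $V\times U$, the problem restricted to $\|u-u^*\|<\delta$ has exactly one minimizer. This minimizer is a $C^1$ function of the data.*

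(ii) *Let $f(t,x,0)=0$, $g=0$ and $y_1=0$. If $\|y_0\|_V+\|u_d\|$ is small, then $(P)$ has exactly one global minimizer. It is a $C^1$ function of $(y_0,u_d)$.*

*Proof.* (i) Let $F(c,\xi,w)$ be the cost of $(y^*,u^*)+\Theta(c,\xi)$ when $u_d$ is replaced by $u_d+w$. This function is $C^2$. By (3.3), $F_c(0)=0$ and $F_{cc}(0)=\mathcal Q$, which is coercive. So $F(\cdot,\xi,w)$ is strictly convex on a fixed ball of $\mathcal C$ for all small $(\xi,w)$. The implicit function theorem gives a critical point $c(\xi,w)$ of class $C^1$ with $c(0,0)=0$. It is the unique minimizer on that ball. For small $\delta$, Lemma 2.4(iii) shows that every competitor comes from the ball.

(ii) For zero data, $(0,0)$ is an extremal with $p=0$ and $\mathcal Q(v)=\|v\|^2$. Let $\hat u$ be the control given by (i). It tends to zero with the data. Any admissible $u$ whose cost is no larger satisfies $\|u\|\le\|u_d\|+\|\hat u-u_d\|<\delta$ for small data. Hence $u=\hat u$. □

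## 4. FAILURE OF THE SUFFICIENT CONDITION

**Theorem 4.1.** *Let $N=2$ and let $m\ge3$ be odd, or let $N=m=3$. There is $r_0\in(0,1)$, depending only on $m$, with the following property. Let $\Omega$ contain the closed ball of center $x_0$ and radius $L$, let $0<r\le r_0L$, and let*
$$\omega=\Omega\setminus\{r\le|x-x_0|\le L\}.$$
*For every $T>0$ there is $b\in C^\infty(\bar Q)$, $b\ge0$, such that the following hold for $f=by^m$, $g=0$ and $y_0=y_1=0$.*

(i) *The set $\mathcal U_{ad}$ is not a $C^2$ submanifold near $0$.*

(ii) *There are arbitrarily small $u_d$ for which $(0,0)$ is an extremal, has a costate, and satisfies $\mathcal Q(v)=\|v\|^2$, but is not a local minimizer.*

(iii) *There are arbitrarily small $u_d$ for which $(P)$ has at least two global minimizers.*

In particular, $m_0$ in (G2) cannot be chosen independently of $\omega$.

By translation and parabolic scaling we take $x_0=0$ and $L=1$. Put
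$$\lambda=\frac1{100m},\qquad r_0=\frac{2\lambda}{3e}\,e^{-3/(2\lambda)}.$$
In this section $z_v$ and $\mathcal C$ refer to the pair $(0,0)$, that is, to the heat operator $P_0$. They do not depend on $b$. The theorem rests on the following construction.

**Lemma 4.2.** *Let $t_0\in[0,T)$ and $j\ge1$. There are $t_1\in(t_0,T)$, a nonnegative $b_j\in C_c^\infty((t_0,t_1)\times D)$, and a pair $(y,u)\in Y\times U$ vanishing for $t\notin[t_0,t_1]$, such that*
$$P_0y+b_jy^m=u,\qquad \|b_j\|_{C^j}\le2^{-j},\qquad 0<\|u\|\le1/j,\qquad \operatorname{dist}(u,\mathcal C)\ge j\|u\|^2 .$$

*Proof.* Let $n$ be a large integer, $\varepsilon=\lambda/(6n)$, and $x_*=(\lambda,0,\dots,0)\in D$. Let $\mathcal R$ be the closed ball in $(t,x)$ with center $(T-2\varepsilon,x_*)$ and radius $\varepsilon^3$. Constants may depend on $t_0$, $j$ and $r$, but not on $n$. The facts on Bessel functions used below are in [16].

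Fix $t'=(t_0+T)/2$. We shall twice *truncate* a pair $(z,v)$ satisfying $P_0z=v$ for $t<t'$. This means subtracting a pair that equals $(z,v)$ up to $t_0$, is steered to zero during $[t_0,t']$, and vanishes afterwards. The result vanishes for $t\le t_0$ and is unchanged for $t\ge t'$. By null controllability, its control has norm at most $C(\|v\|+\|z(t_0)\|_H)$.

**Step 1.** *An adjoint solution that is large on $\mathcal R$.* Let $(\varrho,\vartheta)$ be polar coordinates in the first two variables, and put $W=J_n(\varrho/2)\cos n\vartheta$. Then $\Delta W=-W/4$. Hence the Appell transform
$$\varphi=s^{-N/2}\exp\Big(\frac{1-|x|^2}{4s}\Big)W\Big(\frac xs\Big),\qquad s=\tau+\varepsilon,$$
solves $P_0^*\varphi=0$ on $[0,T]\times\mathbb R^N$. We have
$$|W|\le1,\qquad|\nabla W|\le1,\qquad |W(\xi)|\le\Big(\frac{e|\xi|}{4n}\Big)^n,\qquad J_n(n)\ge cn^{-1/3}.$$
For $|x|\le r$, it follows that $e^{1/(4s)}|W(x/s)|\le(r/r_0)^n\le1$. At the center of $\mathcal R$ we have $s=3\varepsilon$ and $W(x/s)=J_n(n)$, and $x/s$ varies by $O(\varepsilon)$ on $\mathcal R$. Therefore, for large $n$,
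$$|\varphi|\le C\varepsilon^{-3}\ \text{on }Q_\omega,\qquad |\nabla\varphi|\le C\varepsilon^{-3}\ \text{on }Q\cap\{|x|\ge1\},\qquad \varphi\ge e^{1/(16\varepsilon)}\ \text{on }\mathcal R. \tag{4.1}$$

**Step 2.** *A source that is expensive to cancel.* Let $\gamma_\varepsilon\ge0$ be a fixed nonzero smooth bump, translated and dilated to have support in the interior of $\mathcal R$. Let $\mathcal A$ be the set of those $v\in U$ for which
$$P_0z=v-\gamma_\varepsilon,\qquad z(0)=z(T)=0$$
has a solution $z\in Y$. By null controllability, $\mathcal A$ contains a control whose state vanishes near $T$. Also, $\mathcal A$ is a translate of $\mathcal C$. So all its elements have the same distance $d=\min_{\mathcal A}\|v\|$ from $\mathcal C$.

Test the equation with $\chi\varphi$, where $\chi\in C_c^\infty(\Omega)$ equals $1$ near the closed unit ball. By (4.1),
$$\int_Q\gamma_\varepsilon\varphi\le C\varepsilon^{-3}(\|v\|+\|z\|)\le C\varepsilon^{-3}(\|v\|+1).$$
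The lower bound in (4.1) now gives
$$d\ge e^{1/(20\varepsilon)}\qquad\text{for large }n. \tag{4.2}$$

The controls $v\in\mathcal C$ for which $z_v$ vanishes near $T$ are dense in $\mathcal C$. To see this, extend $(z_v,v)$ by zero after $T$ and replace $t$ by $t+s$. The new initial value $z_v(s)$ tends to zero with $s$, and it can be removed by subtracting a null controlled trajectory on $[0,T/2]$.

Hence $\mathcal A$ contains a control of norm at most $2d$ whose state vanishes near $T$. Truncate it and divide by $d$. We obtain $(z^1,v^1)$, vanishing for $t\le t_0$ and near $T$, with
$$P_0z^1=v^1-\gamma_\varepsilon/d,\qquad\|v^1\|\le C,\qquad\operatorname{dist}(v^1,\mathcal C)=1 .$$
By (4.2), each derivative of $\gamma_\varepsilon/d$ is bounded as $n\to\infty$. Extend $z^1$ by zero after $T$. Interior regularity in a fixed neighborhood of $(T,x_*)$ gives $\|z^1\|_{C^j(\mathcal R)}\le C$.

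**Step 3.** *A null trajectory that is not too small on $\mathcal R$.* Put $\zeta=1+i$ and $\Phi(\xi)=\xi^{1-N/2}K_{N/2-1}(\xi)$. For $s=\tau-\varepsilon>0$ and $x\neq0$, let
$$\Psi=s^{-N/2}\exp\Big(\frac{|x|^2+\zeta^2}{4s}\Big)\Phi\Big(\frac{\zeta|x|}{2s}\Big).$$
Since $\Phi(|x|)$ solves $\Delta\Phi=\Phi$, we have $P_0\Psi=0$. For $r/2\le|x|\le3/2$, the asymptotic formula for $K_{N/2-1}$ gives
$$\Psi=c\,s^{-1/2}|x|^{(1-N)/2}\exp\Big(\frac{(|x|-\zeta)^2}{4s}\Big)\big(1+O(s)\big),\qquad c\ne0 .$$
This remains valid under complex perturbations of size $s^2$ in $s$ and $|x|$. Note that $\operatorname{Re}(|x|-\zeta)^2=-|x|(2-|x|)$. By Cauchy's estimates, $\Psi$ extends smoothly by zero to $s\le0$ in this shell.

Let $A$ be the modulus of $\Psi$ at the center of $\mathcal R$. The same formula gives $A\ge e^{-\lambda/(2\varepsilon)}$ for large $n$. It also shows that derivatives of $\Psi$ of order $l\le j$ are at most $CA\varepsilon^{-2l}$ on $\mathcal R$.

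Multiply $\Psi$ by a constant of modulus one so that it equals $A$ at the center, and take the real part. Then multiply by a cutoff in $C_c^\infty(\Omega\cap\{r/2<|x|<3/2\})$ that equals $1$ near $\bar D$, and truncate. We obtain $v^0\in\mathcal C$ with $\|v^0\|\le C$. Its state $z^0$ vanishes for $t\le t_0$ and for $t\ge T-\varepsilon$, and $z^0\ge A/2$ on $\mathcal R$.

**Step 4.** *The nonlinear trajectory.* Put $\delta=e^{-2\lambda/\varepsilon}$ and
$$y=\delta z^0+\delta^{3/2}z^1,\qquad u=\delta v^0+\delta^{3/2}v^1 .$$
Since $\delta^{1/2}/A\to0$, we have $y\ge\delta A/4\ge e^{-3\lambda/\varepsilon}$ on $\mathcal R$ for large $n$. There, derivatives of $y$ of order $l\le j$ are at most $C\varepsilon^{-2l}y$. Define
$$b_j=\frac{\delta^{3/2}\gamma_\varepsilon}{d\,y^m}\ \text{ on }\mathcal R,\qquad b_j=0\ \text{ elsewhere}.$$
Then $P_0y+b_jy^m=u$. By (4.2) and the choice of $\lambda$,
$$\|b_j\|_{C^j}\le C\varepsilon^{-3j}\exp\Big(\frac{3m\lambda}\varepsilon-\frac1{20\varepsilon}\Big)\longrightarrow0 .$$
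Finally, $\|u\|\le C\delta$ and $\operatorname{dist}(u,\mathcal C)=\delta^{3/2}$. Taking $n$ large, and then $t_1$ close to $T$, proves the lemma. □

*Proof of Theorem 4.1.* Apply Lemma 4.2 for $j=1,2,\dots$, each time starting where the previous time interval ended. Put $b=\sum_jb_j\in C^\infty(\bar Q)$. The $j$-th state vanishes on the supports of all the other summands. So the controls $u_j$ are admissible. As $m$ is odd, we have
$$\pm u_j\in\mathcal U_{ad},\qquad u_j\to0,\qquad \operatorname{dist}(u_j,\mathcal C)/\|u_j\|^2\to\infty. \tag{4.3}$$

Let $\mathcal N$ be the space of restrictions to $Q_\omega$ of solutions $\varphi\in Y$ of $P_0^*\varphi=0$. By duality, $\mathcal N$ is dense in $\mathcal C^\perp$. Let $\mathcal S$ be the intersection of $\mathcal U_{ad}$ with a small closed ball about $0$. By (2.2),
$$|\langle\varphi,u\rangle|=\Big|\int_Q\varphi\,by^m\Big|\le C_\varphi\|u\|^2\qquad(u\in\mathcal S,\ \varphi\in\mathcal N). \tag{4.4}$$

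(i) Suppose $\mathcal U_{ad}$ were a $C^2$ submanifold near $0$. By (4.4), its tangent space would lie in $\mathcal C$. Then $\operatorname{dist}(u_j,\mathcal C)=O(\|u_j\|^2)$, contrary to (4.3).

(ii) By (4.3) and the uniform boundedness principle, there is $w\in\mathcal C^\perp$ with $\sup_j|\langle w,u_j\rangle|/\|u_j\|^2=\infty$. Let $u_d$ be any nonzero multiple of $w$. Since $u_d\perp\mathcal C$, the pair $(0,0)$ is an extremal. Approximate $-u_d$ by elements of $\mathcal N$. By Theorem A.1, the corresponding adjoint solutions converge away from $t=T$ to a costate. As $f_{yy}(0)=0$, we have $\mathcal Q(v)=\|v\|^2$.

Passing from the control $0$ to $\pm u_j$ changes the cost by $\frac12\|u_j\|^2\mp\langle u_d,u_j\rangle$. With the right sign, this is negative for infinitely many $j$.

(iii) The set $\mathcal S$ is weakly closed. Indeed, its states are bounded in $Y$, hence relatively compact in $L^2(Q)$, and the terms $by^m$ are bounded in $L^2(Q)$. Since $0\in\mathcal S$, for small $u_d$ the global minimizers of $(P)$ are the points of $\mathcal S$ nearest to $u_d$, and they exist.

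We use the following part of [15, Theorem 1.3]. Let $\mathcal S\ni0$ be a weakly closed subset of a Hilbert space, and suppose that every point near $0$ has a unique nearest point in $\mathcal S$. Then there is one constant $C$ such that $\langle e,u\rangle\le C\|u\|^2$ on $\mathcal S$ for all unit proximal normals $e$ at $0$. Here $e$ is a proximal normal if this inequality holds with some constant depending on $e$.

By (4.4), all unit vectors of $\mathcal N$ are proximal normals. Uniqueness for all small $u_d$ would therefore give $\operatorname{dist}(u,\mathcal C)\le C\|u\|^2$ on $\mathcal S$. This contradicts (4.3). □

## APPENDIX A.

We recall two known results.

**Theorem A.1.** *Let $a$ be a potential. The constants $C$ below depend only on $\Omega,\omega,T$ and a bound for $a$.*

(i) ([11, Theorem A.1]) *For $h\in L^2(Q)$ and $\xi\in V$, the problem $P_az=h$, $z(0)=\xi$ has a unique solution $z\in Y$, and $\|z\|_Y\le C(\|h\|+\|\xi\|_V)$. The same holds for $P_a^*$ with data at $T$.*

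(ii) ([7]; see [4] for unbounded potentials) *There is $K=K(\Omega,\omega)$ such that, for $0\le t<t'\le T$, every Dirichlet solution of $P_a^*\varphi=0$ on $(t,t')\times\Omega$ satisfies*
$$\|\varphi(t)\|_H\le Ce^{K/(t'-t)}\|\varphi\|_{L^2((t,t')\times\omega)} .$$

Both parts of Proposition 2.3 come from one Carleman inequality. Let $O$ be relatively open in $\bar\Omega$. Let $\alpha$ be smooth on $\bar O$, with $\partial_\nu\alpha=0$ on $\bar O\cap\partial\Omega$. Put
$$A_\alpha=-4\nabla^2\alpha-2I,\qquad q_0=|\nabla\alpha|^2+\alpha .$$
We say that $\alpha$ is *of type* $\pm$ if there is a constant $\mu$ such that
$$\pm(A_\alpha-\mu I)>0\quad\text{and}\quad\pm\big[A_\alpha(\nabla\alpha,\nabla\alpha)+\mu q_0\big]>0\quad\text{on }\bar O. \tag{A.1}$$
If $q_0>0$ and $\pm A_\alpha>0$ on $\bar O$, then (A.1) holds with $\pm\mu>0$ small.

We use $\tau$ as the time variable. For $\beta\in\mathbb R$ put $S=\alpha/\tau+\beta\log\tau$ and
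$$q=|\nabla S|^2-S_\tau=\frac{q_0}{\tau^2}-\frac\beta\tau,\qquad M=-\Delta-q,\qquad B=\partial_\tau-2\nabla S\cdot\nabla-\Delta S .$$
Then
$$e^{-S}P_a^*e^{S}=M+B+a,\qquad e^{S}P_ae^{-S}=M-B+a .$$

**Lemma A.2.** *Let $\alpha$ be of type $\pm$. There are $\tau_0\in(0,T)$ and $C>0$, uniform on bounded sets of potentials, such that*
$$\|Mw\|^2+\|Bw\|^2+\|\tau^{-1/2}\nabla w\|^2+\|\tau^{-3/2}w\|^2\le C\|(M\pm B+a)w\|^2 \tag{A.2}$$
*for all $w\in Y$ with compact support in $\{0<\tau<\tau_0\}\times O$.*

*Proof.* By density we may take $w$ smooth. Integration by parts gives
$$2\langle Mw,Bw\rangle=\int-4\nabla^2S(\nabla w,\nabla w)+\big(q_\tau-2\nabla S\cdot\nabla q+\Delta^2S\big)w^2 .$$
The only boundary term is a multiple of $\int\partial_\nu S\,(\partial_\nu w)^2$ over $\partial\Omega$, and it vanishes. Next,
$$-4\nabla^2S=\tau^{-1}(A_\alpha+2I),\qquad q_\tau-2\nabla S\cdot\nabla q=\tau^{-3}\big[A_\alpha(\nabla\alpha,\nabla\alpha)-2q_0\big]+\beta\tau^{-2},$$
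and $\langle Mw,w/\tau\rangle=\int\tau^{-1}(|\nabla w|^2-qw^2)$. Therefore
$$\begin{aligned}2\langle Mw,Bw\rangle={}&(2+\mu)\langle Mw,w/\tau\rangle+\int\tau^{-1}(A_\alpha-\mu I)(\nabla w,\nabla w)\\&+\int\tau^{-3}\big[A_\alpha(\nabla\alpha,\nabla\alpha)+\mu q_0\big]w^2+O(\|w/\tau\|^2).\end{aligned}$$
Insert this into the expansion of $\|(M\pm B)w\|^2$, and use (A.1). The first term on the right is at most $\frac12\|Mw\|^2+C\|w/\tau\|^2$ in modulus. Also, $\|aw\|\le C\|w\|_{L^2(0,T;V)}$. For small $\tau_0$, the terms $\|w/\tau\|^2$ and $\|aw\|^2$ are absorbed by the left side of (A.2). □

*Proof of Proposition 2.3(i).* In this proof, "bounded" means bounded by $C(\|z\|_Y+\|P_az\|_G)$.

**Step 1.** *A family of estimates.* On $\bar D$ we have $A_\sigma<0$ and $|\nabla\sigma|^2+\sigma>0$. So there are $\kappa_1\in(1,2)$ and a neighborhood $O$ of $\bar D$ in $\bar\Omega$ on which $\kappa\sigma$ is of type $-$ for $1\le\kappa\le\kappa_1$. We use three values of $\kappa$, including $1$ and $\kappa_1$, and take $\beta=0$.

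Let $\chi(x)$ be a cutoff supported in $O$ and equal to $1$ near $\bar D$. Let $\theta(\tau)$ be smooth, equal to $1$ for $\tau\le\tau_0/4$ and to $0$ for $\tau\ge\tau_0/2$. Since $z(T)=0$, we may extend $\tilde z=\chi\theta z$ by zero to $\tau<0$. Apply Lemma A.2, with $\tau+\delta$ as the time variable, to $e^{\kappa\sigma/(\tau+\delta)}\tilde z$.

The weight is at most $1$ on $\omega$, where $\nabla\chi$ is supported. It is at most $T\rho$ on $D$, and it is uniformly bounded on the support of $\theta'$. So the norm on the right of (A.2) is bounded, uniformly in small $\delta>0$. Let $\delta\to0$. By Fatou's lemma, the functions
$$M_\kappa(E^\kappa z),\qquad B_\kappa(E^\kappa z),\qquad\tau^{-3/2}E^\kappa z$$
are bounded in $L^2(Q')$, where $Q'=\{\tau<\tau_0/4\}\times D$ and the subscript refers to the weight $\kappa\sigma$.

**Step 2.** *A gain of half a power of $\tau$.* Direct calculation gives
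$$B_\kappa(E^\kappa z)=E^\kappa\Big[z_\tau-\kappa\Big(\frac{\sigma z}{\tau^2}+\frac{2\nabla\sigma\cdot\nabla z+z\Delta\sigma}{\tau}\Big)-2\kappa^2\frac{|\nabla\sigma|^2z}{\tau^2}\Big].$$
Since $E\le E^\kappa$ on $D$, the bracket multiplied by $E$ is bounded in $L^2(Q')$ for three values of $\kappa$. It is a quadratic polynomial in $\kappa$, so its coefficients are bounded. In particular, $\tau^{-2}|\nabla\sigma|^2Ez$ is bounded in $L^2(Q')$.

Moreover, $\tau^{-2}\sigma E\le C\tau^{-1}E^{\kappa_1}$ on $D$. As $|\nabla\sigma|^2+\sigma\ge c>0$, we conclude that $\tau^{-2}w$ is bounded in $L^2(Q')$, where $w=Ez$.

**Step 3.** *Regularity of $w$.* By Step 2, $\Delta w=-M_1w-qw$ is bounded in $L^2(Q')$. We have $w=z$ on $\partial D$. Elliptic regularity for $w-z$ therefore bounds $w$ in $L^2(0,\tau_0/4;H^2(D))$. The interpolation inequality
$$\tau^{-1}\|w\|_{H^1(D)}\le C\big(\tau^{-2}\|w\|_{L^2(D)}+\|w\|_{H^2(D)}\big)$$
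then bounds $\tau^{-1}w$ in $L^2(0,\tau_0/4;H^1(D))$. Hence
$$w_\tau=B_1w+\tau^{-1}(2\nabla\sigma\cdot\nabla w+w\Delta\sigma)$$
is bounded in $L^2(Q')$. Consequently $w$ is bounded in $L^\infty(0,\tau_0/4;H^1(D))$. For $\tau\ge\tau_0/4$ the weights are smooth, and the norm of $Y$ suffices. □

*Proof of Proposition 2.3(ii).* We show that every $\varphi\in Y$ with $P_a^*\varphi=0$ satisfies
$$\|\varphi(0)\|_H+\|\varphi/\rho\|\le C\|\varphi\|_{L^2(Q_\omega)}. \tag{A.3}$$
This is enough. Indeed, by the Hahn–Banach and Riesz theorems, there is then $v\in U$ with
$$\langle v,\varphi\rangle=-\langle h,\varphi\rangle-\int_\Omega\xi\,\varphi(0)\,dx$$
for all such $\varphi$. The corresponding state has $z(T)$ orthogonal to $V$ in $H$, so $z(T)=0$.

**Step 1.** *Preliminary bounds.* Let $\eta$ be Lipschitz on $\bar Q$ and vanish at $t=T$. Multiplying the equation by $\eta^2\varphi$, and using $\int_\Omega|a|\eta^2\varphi^2\le C\|\eta\varphi\|_V\|\eta\varphi\|_H$, we get
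$$\int_Q\eta^2|\nabla\varphi|^2\le C\int_Q\big(\eta^2+|\nabla\eta|^2+|\eta\eta_t|\big)\varphi^2 .$$
We use this with $\eta_1=\min\{\tau,\operatorname{dist}(x,D)\}$ and with $\eta_2=e^{-(K+1)/\tau}$. Together with Theorem A.1(ii), it gives
$$\|\varphi(0)\|_H+\|\eta_1\nabla\varphi\|+\|\eta_2\varphi\|+\|\eta_2\nabla\varphi\|\le C\|\varphi\|_{L^2(Q_\omega)}. \tag{A.4}$$

**Step 2.** *A weight of type $+$.* Under (G1), take $\alpha=2\sigma$. Then $A_\alpha>0$ and $q_0>0$ on the closure of a small neighborhood $O$ of $\bar D$. Put $\chi_1=1$.

Under (G2), let $d$ be the signed distance to $\Gamma$, positive in $D$. Let $k_0$ bound the norm of $\nabla^2d$ near $\Gamma$, and put $k_1=3k_0+3$. Choose $\delta\le1/(2k_1)$ so small that $d$ is smooth and this bound holds on the closure of $O=\{|d|<\delta\}\Subset\Omega$. For $s\ge1$ set
$$\alpha=s\big(d-\tfrac12k_1d^2\big),\qquad\mu=-(6k_0+3)s .$$
Then $A_\alpha\ge-(6k_0s+2)I>\mu I$. Since $\nabla^2d\,\nabla d=0$, we have $A_\alpha(\nabla\alpha,\nabla\alpha)=(4k_1s-2)|\nabla\alpha|^2$. Also $|\nabla\alpha|\ge s/2$, so $\alpha\le|\nabla\alpha|^2$ for large $s$. Hence
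$$A_\alpha(\nabla\alpha,\nabla\alpha)+\mu q_0\ge(6s-2)|\nabla\alpha|^2>0,$$
and $\alpha$ is of type $+$. Fix $s$ so large that, in addition, $\alpha\ge K+1$ where $\delta/2\le d\le\delta$. Let $\chi_1$ be a smooth function of $d$, equal to $1$ for $d\le\delta/2$ and to $0$ for $d\ge3\delta/4$.

We can now fix $m_0\ge2$ by requiring
$$m_0\sigma\ge\alpha\ \text{ on }\{0\le d\le\delta/2\},\qquad m_0\sigma\ge K+1\ \text{ on the rest of }D. \tag{A.5}$$
This number depends only on $\Omega$ and $\omega$.

**Step 3.** *A cutoff at distance $\tau$ from $\Gamma$.* Let $\chi_0$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Take $\beta=-2$ and $\theta$ as in the previous proof, and put
$$\chi=\chi_0(\alpha/\tau)\chi_1\theta,\qquad w=\tau^2e^{-\alpha/\tau}\chi\varphi .$$
After decreasing $\tau_0$, the spatial support of $\chi$ lies in a compact subset of $O$. Since $|w|\le C\tau^2|\varphi|$, an additional cutoff near $\tau=0$ produces an error that tends to zero in $L^2$. Thus Lemma A.2 gives
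$$\|\tau^{1/2}e^{-\alpha/\tau}\chi\varphi\|\le C\big\|\tau^2e^{-\alpha/\tau}\big[(\chi_\tau-\Delta\chi)\varphi-2\nabla\chi\cdot\nabla\varphi\big]\big\| .$$

The terms with derivatives of $\chi_0$ are supported where $-2\tau\le\alpha\le-\tau$. This set lies in $Q_\omega$, and on it $e^{-\alpha/\tau}\le e^2$ and $\eta_1\ge c\tau$. So these terms are at most $C(|\varphi|+\eta_1|\nabla\varphi|)$ there. The remaining terms contain derivatives of $\chi_1$ or $\theta$, and they are at most $C\eta_2(|\varphi|+|\nabla\varphi|)$. By (A.4), the right side is at most $C\|\varphi\|_{L^2(Q_\omega)}$.

Under (G1), this bounds $\varphi/\rho$ on $\{\tau<\tau_0/4\}\times D$, because $\alpha=m\sigma$. Under (G2), the same bound follows with the help of (A.4) and (A.5). The region $\tau\ge\tau_0/4$ is covered by (A.4). This proves (A.3). □
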